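\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hJ}{\hat{J}}
\newcommand{\hS}{\hat{S}}
\DeclareMathOperator{\Exp}{\mathbb{E}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}

\begin{document}

\title{Second-Order Optimal Reconciliation Codes for Bit Flips Are Universal for Symmetric Binary Sources, up to a Short Hash}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One-way information reconciliation of $n$ bits with failure probability $\eps$ needs a syndrome of length $nH+\sqrt{nV}\,\Phi^{-1}(1-\eps)+o(\sqrt n)$. In quantum key distribution, this finite key limit is usually approached with one code for bit flips and with another for Gaussian noise. We ask whether optimality in one setting forces optimality in the other. We show that every code family, linear or not, that attains the limit for bit flips at one failure probability also attains it at every failure probability for all memoryless symmetric binary sources whose noise level matches its syndrome length. This holds under optimal decoding, after a hash of $o(\sqrt n)$ bits is appended. For Gaussian noise and codes of linear minimum distance, no hash is needed. No other symmetric binary source can take the place of bit flips, even at first order. For codes that miss the limit, we determine how much the second-order efficiency can deteriorate when bit flips are replaced by another symmetric source, in the limit of small failure probability.
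\end{abstract}

\section{Introduction}

A quantum key distribution (QKD) protocol leaves Alice with a raw key $X^n$ and Bob with correlated data $Y^n$. In one-way \emph{information reconciliation} (IR), Alice publishes a syndrome $M\in\cM$ from which Bob recovers $X^n$. Security proofs subtract $\log|\cM|$ from the length of the final key, so the syndrome should be as short as the block length permits.

Tomamichel, Martinez-Mateo, Pacher and Elkouss~\cite{tmpe}, refining~\cite{hayashi,tankosut}, showed that the shortest syndrome for failure probability $\eps$ has length
\begin{align}
nH+\sqrt{nV}\,\Phi^{-1}(1-\eps)+O(\log n). \label{eq:limit}
\end{align}
Here $H$ and $V$ are the mean and variance of $-\log P(X|Y)$, and $\Phi$ is the standard normal distribution function. They proposed this limit as the benchmark for IR codes. They evaluated it for the \emph{binary-binary} distribution of protocols such as BB84 and for the \emph{binary-Gaussian} distribution of continuous variable protocols, and they built a separate set of codes for each. They also conjectured that practical codes are described by two efficiency constants that depend only on the coding scheme.

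We study how the two benchmarks are related. If a given code attains the limit for one of these distributions, must it attain the limit for the other? That \emph{some} code is good for several sources follows from random coding (see~\cite{compound} for second-order results of this kind). Our question concerns \emph{every} code.

At first order, much is known. The binary symmetric channel is the least capable symmetric binary-input channel of a given capacity~\cite{gnsw}, in the order introduced by K\"orner and Marton~\cite{km}. For every code, it therefore leaves the largest equivocation. \c{S}a\c{s}o\u{g}lu~\cite{sasoglu} deduced that block error $\eps$ on this channel implies block error at most $n\eps+h(\eps)$ on the others, where $h$ is the binary entropy. Pfister and Reeves~\cite{pr} combine this bound with a threshold argument to transfer reliability to symmetric channels of strictly larger capacity. Transfer from the erasure channel, at a loss in rate, is studied in~\cite{hss,bhatt}.

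These results do not reach the second term of~\eqref{eq:limit}. To absorb the factor $n$, one has to back off from the limit by order $\sqrt{n\log n}$. More importantly, sources of equal entropy have different variances. At $H=\frac12$ bit, $V$ is about $0.89$ for bit flips, about $0.66$ for Gaussian noise and $0.25$ for erasures, in squared bits. To be optimal at $\eps<\frac12$, a code must thus perform \emph{strictly better} on the new source than on the old one, by a prescribed amount. Even a proof that the failure probability never increases would not suffice.

We show that this improvement is automatic, up to a short hash, when one starts from the binary-binary distribution, and that no other symmetric source has this property (Sec.~\ref{sec:results}). Sections~\ref{sec:notation} and~\ref{sec:proofs} contain the proofs. We then turn to codes that miss the limit and to the two constants of~\cite{tmpe} (Sec.~\ref{sec:away}).

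\section{Transfer of the limit between sources}
\label{sec:results}

An \emph{encoder} is any function $e:\{0,1\}^n\to\cM$. We write $\eps(e,P)$ for the failure probability of the best decoder when the pairs $(X_i,Y_i)$ are i.i.d.\ with law $P$. Decoders may depend on $P$, and their complexity is not restricted. Logarithms are natural.

A \emph{symmetric source} $P$ is specified by a random variable $A\in[0,\frac12]$. Alice's bit $X$ is uniform, the pair $(A,Z)$ is independent of $X$ with $\Pr[Z=1|A]=A$, and Bob sees $Y=(X\oplus Z,A)$. Up to a sufficient statistic, this covers all symmetric binary-input channels with uniform input. The binary-binary source $P^Q$ has $A\equiv Q$. Its entropy is $h(Q)$ and its variance is $v(Q)=Q(1-Q)\log^2\frac{1-Q}{Q}$.

A given code has a given syndrome length, so it has to be tested at the noise level that~\eqref{eq:limit} assigns to this length. We say that sources $P_n$ are \emph{matched} to encoders $e_n$ at $\eps\in(0,1)$ if
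\begin{align}
\log|\cM_n|=nH(P_n)+\sqrt{nV(P_n)}\,\Phi^{-1}(1-\eps)+o(\sqrt n). \label{eq:matched}
\end{align}
If moreover $\eps(e_n,P_n)\le\eps+o(1)$, then $e_n$ \emph{attains the limit} on $P_n$ at $\eps$.

We allow Alice to append a hash of the kind used to confirm that IR has succeeded. She reads $X^n$ as a polynomial of degree less than $n$ over the field with $2^k$ elements, and sends a uniformly random point together with the value of the polynomial there. We denote the resulting protocol by $e^{[k]}$. It sends $2k$ extra bits, so~\eqref{eq:matched} is unaffected when $k=o(\sqrt n)$.

\begin{theorem}
\label{th:main}
Let $0<Q<\frac12$, and let $e_n$ attain the limit on $P^Q$ at some $\eps\in(0,1)$. Then there is a sequence $k_n=o(\sqrt n)$ with the following property. For every $\eps'\in(0,1)$ and all symmetric sources $P_n$ matched to $e_n$ at $\eps'$,
\begin{align*}
\eps\big(e_n^{[k_n]},P_n\big)\le\eps'+o(1).
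\end{align*}
\end{theorem}

The proof starts from a R\'enyi form of Mrs.\ Gerber's lemma~\cite{wz,hirche}, which we use to compare exponential moments under the two sources. For one ratio of the two exponents involved, the variances cancel. The comparison then becomes tight as the exponents grow, and this determines Bob's residual uncertainty up to $o(\sqrt n)$.

\subsection{From Binary to Continuous Variable QKD}

In the binary-Gaussian source, Bob receives $y=(-1)^X+\sigma N$ with $N$ standard normal. This is a symmetric source with $A=(1+e^{2|y|/\sigma^2})^{-1}$, and by continuity matched noise levels $\sigma_n$ exist for every $\eps'$. Here we can also say what happens without the hash.

\begin{corollary}
\label{co:gauss}
Let $e_n$ be as in Theorem~\ref{th:main}, let $P_n$ be binary-Gaussian sources matched to $e_n$ at $\eps'$, and let $\eta>0$. With probability at least $1-\eps'-o(1)$, the maximum likelihood estimate computed from $Y^n$ and $e_n(X^n)$ differs from $X^n$ in fewer than $\eta n$ positions.

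In particular, if distinct strings with equal syndromes always differ in at least $\eta n$ positions, then $e_n$ itself attains the limit on $P_n$.
\end{corollary}

For linear codes, syndrome decoding is equivalent to channel decoding. Thus every family of linear codes with linear minimum distance that achieves the dispersion~\cite{ppv} of the binary symmetric channel also achieves that of the binary-input Gaussian channel, at the matched noise level.

\subsection{From Continuous to Binary Variable QKD}

The opposite implication fails by a margin linear in $n$. It fails for the binary-Gaussian source and for every other symmetric source that is not binary-binary.

\begin{theorem}
\label{th:only}
Let $P$ be a symmetric source for which $A$ is not almost surely constant, and define $Q\in(0,\frac12)$ by $h(Q)=H(P)$. For every $\eps\in(0,1)$ there are $\delta>0$ and linear encoders that attain the limit on $P$ at $\eps$, but whose failure probability on $P^Q$ tends to $1$, even if Alice sends any $\delta n$ further bits.
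\end{theorem}

\section{Notation and Definitions}
\label{sec:notation}

For an encoder $e$ and $M=e(X^n)$, define
\begin{align*}
S:=-\log P(X^n|Y^n),\qquad K:=-\log P(M|Y^n),\qquad J:=S-K=-\log P(X^n|Y^n,M).
\end{align*}
Thus $S$ and $J$ measure Bob's uncertainty before and after he receives the syndrome. The following standard bounds hold for any joint law of $X^n$ and Bob's data.

\begin{lemma}
\label{le:basic}
Let $u>0$.
\begin{itemize}
\item[(a)] $\Pr[K>\log|\cM|+u]\le e^{-u}$.
\item[(b)] For every decoder, $\Pr[\text{success and }J>u]\le e^{-u}$.
\item[(c)] If $Y'$ is obtained from $Y^n$ through a channel and $K':=-\log P(M|Y')$, then $\Pr[K'<K-u]\le e^{-u}$.
\item[(d)] $\eps(e^{[k]},P)\le\Pr[J>u]+n2^{-k}e^u$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), sum the conditional probabilities of the syndromes concerned. For (b), condition on $(Y^n,M)$: an output of conditional probability below $e^{-u}$ is correct with probability below $e^{-u}$. Part (c) is Markov's inequality, since $\Exp[e^{K-K'}]\le\Exp\sum_mP(m|Y')=1$. For (d), Bob lists the at most $e^u$ strings with $P(x|Y^n,M)\ge e^{-u}$. Each wrong string has the same hash as $X^n$ with probability at most $n2^{-k}$.
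\end{proof}

For a symmetric source, $S$ is independent of $X^n$, and it is a sum of i.i.d.\ terms $S_i\ge0$ with $\Exp e^{S_i}\le2$. Consequently $V(P)$ is bounded and
\begin{align}
\log\Exp e^{zS_1}=zH(P)+\tfrac12z^2V(P)+O(|z|^3)\qquad(|z|\le\tfrac12), \label{eq:cgf}
\end{align}
uniformly over all symmetric sources.

Fix $Q\in(0,\frac12)$, put $h_0:=h(Q)$ and $v_0:=v(Q)$, and rescale:
\begin{align*}
\hS:=\frac{S-nh_0}{\sqrt n},\qquad\hJ:=\frac{J}{\sqrt n}.
\end{align*}
Symmetric sources $P_n$ have \emph{offset} $\theta\in\mathbb R$ and \emph{variance} $V$ if $\sqrt n\,(H(P_n)-h_0)\to\theta$ and $V(P_n)\to V$. By~\eqref{eq:cgf}, $\hS$ then converges to the normal law $\mathcal N(\theta,V)$, and its exponential moments converge as well. Moreover $V>0$. Indeed, $H$ and $V$ are continuous on the weakly compact set of laws of $A$, and $V$ vanishes only for $A\equiv0$ and $A\equiv\frac12$.

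Given encoders $e_n$, a \emph{limit pair} for $P_n$ is a limit in distribution $(j,g)$ of $(\hJ,\hS)$ in $[0,\infty]\times\mathbb R$ along a subsequence. Every subsequence has a further subsequence with such a limit. We pass to subsequences without changing notation. We write $x_+=\max\{x,0\}$, and $o_P(1)$ denotes a term that tends to zero in probability.

Finally, consider binary-binary sources $P^{Q_n}$ that have an offset, so that $Q_n=Q+O(n^{-1/2})$. Let $w$ be the number of flipped bits. Then $S=nh(Q_n)+h'(Q_n)(w-nQ_n)$, and hence
\begin{align}
\hS=h'(Q)\,\frac{w-nQ}{\sqrt n}+o_P(1), \label{eq:weight}
\end{align}
with no error term under $P^Q$. The $\chi^2$-divergence of $n$ flips at rate $Q_n$ from $n$ flips at rate $Q$ is $(1+O(1/n))^n-1=O(1)$. By the Cauchy--Schwarz inequality, events of vanishing probability under $P^Q$ therefore have vanishing probability under $P^{Q_n}$. We refer to this as \emph{contiguity}.

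\section{Proofs}
\label{sec:proofs}

\subsection{A Comparison at Every Block Length}

Let $0<\alpha\le1$ and $1<\gamma<2$, and write $\bar A=1-A$. For a symmetric source $P$ and $\mu:\{0,1\}^n\to[0,\infty)$, set
\begin{align*}
N_P(\mu)&:=\Exp\bigg[\Big(\sum_x\mu(x)P(x|Y^n)^\alpha\Big)^{\gamma}\bigg],\\
a(P)&:=\Exp\big[(A^\alpha+\bar A^\alpha)^\gamma\big],\qquad b(P):=\Exp\big[A^{\alpha\gamma}+\bar A^{\alpha\gamma}\big].
\end{align*}

\begin{proposition}
\label{pr:oneshot}
There is a unique $q\in[0,\frac12]$ with $a(P^q)/b(P^q)=a(P)/b(P)$. For this $q$, and for all $n$ and $\mu$,
\begin{align*}
\frac{N_P(\mu)}{b(P)^n}\le\frac{N_{P^q}(\mu)}{b(P^q)^n}.
\end{align*}
\end{proposition}

The concavity behind this bound, and its use under a tilted distribution, appear in Hirche's work on information combining~\cite[Lemma~IV.10 and Theorem~IV.12]{hirche}. We give a complete proof.

\begin{proof}
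Put
\begin{align*}
B:=\frac{\bar A^\alpha-A^\alpha}{\bar A^\alpha+A^\alpha}\in[0,1],\qquad\psi(x):=\Big(\frac{1+x}2\Big)^\gamma+\Big(\frac{1-x}2\Big)^\gamma,
\end{align*}
and let $\tilde{\mathbb E}$ denote expectation with the weight $(A^\alpha+\bar A^\alpha)^\gamma/a(P)$. Then $b(P)/a(P)=\tilde{\mathbb E}\,\psi(B)$. Both $A\mapsto B$ and $\psi$ are continuous and strictly monotone on the relevant intervals, so $q$ exists and is unique. The value $B_q$ of $B$ at $A=q$ satisfies $\psi(B_q)=\tilde{\mathbb E}\,\psi(B)$.

Let $n=1$. By homogeneity and symmetry, it suffices to treat $\mu=(\frac{1+r}2,\frac{1-r}2)$ with $0\le r\le1$. Averaging over the uniform bit $X\oplus Z$ gives
\begin{align*}
N_P(\mu)=\tfrac12\,a(P)\,\tilde{\mathbb E}\,\psi(rB).
\end{align*}
We have $\psi'(x)=\sum_{l\ge1}c_lx^{2l-1}$ on $(0,1)$, where $c_l=2^{2-\gamma}\,l\binom{\gamma}{2l}$ is positive because $1<\gamma<2$. The derivative of $z\mapsto\psi(r\psi^{-1}(z))$ at $z=\psi(x)$ is
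\begin{align*}
\frac{r\psi'(rx)}{\psi'(x)}=\frac{\sum_lc_lx^{2l}\,r^{2l}}{\sum_lc_lx^{2l}}.
\end{align*}
This is a weighted mean of $r^{2l}$. Its derivative in $\log x$ is the covariance of $2l$ and $r^{2l}$ under the same weights, which is at most zero. So $z\mapsto\psi(r\psi^{-1}(z))$ is concave, and Jensen's inequality gives $\tilde{\mathbb E}\,\psi(rB)\le\psi(rB_q)$. Hence $N_P(\mu)/a(P)\le N_{P^q}(\mu)/a(P^q)$, which is the claim by the choice of $q$.

For general $n$, replace $P$ by $P^q$ in one coordinate at a time. When the observations outside coordinate $i$ are fixed, the inner sum has the form $\sum_{x_i}\mu'(x_i)P(x_i|Y_i)^\alpha$ with $\mu'\ge0$. Since the $Y_i$ are independent, the case $n=1$ applies at each step.
\end{proof}

\subsection{The Comparison on the Scale $\sqrt n$}

\begin{proposition}
\label{pr:limit}
Let $e_n$ be arbitrary encoders, and let $(j,g)$ be a limit pair for symmetric sources $P_n$ with offset $\theta$ and variance $V$. Let $0\le\kappa<\lambda$. Then there are binary-binary sources with offset
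\begin{align}
\theta'=\theta+\big(\tfrac\lambda2-\kappa\big)(V-v_0), \label{eq:offset}
\end{align}
and a limit pair $(j',g')$ for them, such that
\begin{align}
\frac{\Exp e^{\lambda j-\kappa g}}{\Exp e^{-\kappa g}}\le\frac{\Exp e^{\lambda j'-\kappa g'}}{\Exp e^{-\kappa g'}}. \label{eq:compare}
\end{align}
\end{proposition}

\begin{proof}
Put $s=n^{-1/2}$, and define $\gamma$ and $\alpha$ by $\gamma=1+\lambda s$ and $\alpha\gamma=1+\kappa s$. For large $n$, let $Q_n$ be the value that Prop.~\ref{pr:oneshot} assigns to $P_n$.

\emph{The offset.} We have $b(P)=\Exp e^{-\kappa sS_1}$ and $A^\alpha+\bar A^\alpha=\Exp[e^{(1-\alpha)S_1}|A]$. Since $\gamma(1-\alpha)=(\lambda-\kappa)s$, applying~\eqref{eq:cgf} conditionally on $A$ yields $\log a(P)=\log\Exp e^{(\lambda-\kappa)sS_1}+O(s^3)$. A second use of~\eqref{eq:cgf} gives, uniformly in $P$,
\begin{align*}
\frac1{\lambda s}\log\frac{a(P)}{b(P)}=H(P)+\big(\tfrac\lambda2-\kappa\big)sV(P)+O(s^2).
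\end{align*}
The left side is the same for $P_n$ and $P^{Q_n}$. Hence $Q_n\to Q$, and the offset is~\eqref{eq:offset}. Pass to a further subsequence along which $P^{Q_n}$ has a limit pair $(j',g')$. We may assume that $j'<\infty$ almost surely, as~\eqref{eq:compare} is trivial otherwise.

\emph{Removing exceptional strings.} A few badly encoded strings could dominate the exponential moments, so we discard them. Given $\delta>0$, choose $L$ with $\Pr[j'\ge L]<\delta/2$. Let $\cG$ be the set of strings $x$ with $\Pr[\hJ\le L\,|\,X^n=x]\ge\frac12$ under $P^{Q_n}$. For large $n$ we have $\Pr[X^n\notin\cG]\le\delta$. This holds under both sources, since $X^n$ is uniform under both.

Under $P^{Q_n}$ and given $X^n=x$,
\begin{align*}
J=\log\sum_{x':\,e_n(x')=e_n(x)}\frac{P(x'|Y^n)}{P(x|Y^n)}
\end{align*}
changes by at most $2\log\frac{1-Q_n}{Q_n}=O(1)$ when one of the independent bits $Y_i$ is flipped. By the bounded differences inequality~\cite{mcdiarmid}, $\hJ$ deviates from its conditional mean by $u$ or more with probability at most $2e^{-\Omega(u^2)}$, uniformly in $n$ and $x$. For $x\in\cG$, that mean is therefore at most $L+O(1)$. Writing $1_\cG$ for the indicator of $X^n\in\cG$, we get
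\begin{align}
\Exp\big[1_\cG\,e^{p\hJ}\big]=O(1)\quad\text{under $P^{Q_n}$, for every fixed $p>0$.} \label{eq:ui}
\end{align}

\emph{Applying Prop.~\ref{pr:oneshot}.} Let $\mu_m$ be the indicator of $\cG\cap e_n^{-1}(m)$. For either source, let
\begin{align*}
T:=\sum_{x\in\cG}P(x|Y^n,M)^\alpha=\Exp\big[1_\cG\,e^{(1-\alpha)J}\,\big|\,Y^n,M\big].
\end{align*}
Then $\sum_x\mu_M(x)P(x|Y^n)^\alpha=e^{-\alpha K}T$. Splitting the power $\gamma$ as $1+(\gamma-1)$ and using $K=S-J$, we find
\begin{align*}
\sum_mN_P(\mu_m)=\Exp\Big[1_\cG\,e^{(1-\alpha)S}\big(e^{-\alpha K}T\big)^{\gamma-1}\Big]=\Exp\Big[1_\cG\,e^{\alpha\lambda sJ-\kappa sS}\,T^{\lambda s}\Big].
\end{align*}
Also $b(P)^n=\Exp e^{-\kappa sS}$. By Prop.~\ref{pr:oneshot}, the ratio
\begin{align}
\frac{\Exp\big[1_\cG\,e^{\alpha\lambda\hJ-\kappa\hS}\,T^{\lambda s}\big]}{\Exp e^{-\kappa\hS}} \label{eq:ratio}
\end{align}
is therefore no larger under $P_n$ than under $P^{Q_n}$. The denominators converge to those in~\eqref{eq:compare}.

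\emph{The numerator under $P^{Q_n}$.} By~\eqref{eq:ui}, $\Exp T=O(1)$. Jensen's inequality gives $\Exp\max\{T,1\}^{2\lambda s}\le(1+\Exp T)^{2\lambda s}\to1$, so $\max\{T,1\}^{\lambda s}\to1$ in $L^2$. By~\eqref{eq:cgf} and~\eqref{eq:ui}, the variables $1_\cG\,e^{\lambda\hJ-\kappa\hS}$ are bounded in $L^2$, and hence uniformly integrable. The upper limit of the numerator is thus at most $\Exp e^{\lambda j'-\kappa g'}$.

\emph{The numerator under $P_n$.} We have $T\ge\Pr[X^n\in\cG\,|\,Y^n,M]$, so $\Pr[X^n\in\cG,\ T<1/n]\le1/n$. Moreover $n^{-\lambda s}\to1$ and $\alpha\to1$. For every $C>0$, the lower limit of the numerator is thus at least $\Exp\min\{e^{\lambda j-\kappa g},C\}-C\delta$.

Insert these two bounds into the comparison of~\eqref{eq:ratio}, let $\delta\to0$, and then let $C\to\infty$.
\end{proof}

We also need to know that added noise raises $J$ by essentially no more than it raises $S$.

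\begin{lemma}
\label{le:shift}
Let $P^{Q_n}$ and $P^{Q_n^-}$ have offsets $\theta$ and $\theta-u$, where $u>0$, and mark quantities of the second source by a minus sign. The sources can be coupled, with the same $X^n$, so that $\hS=\hS^-+u+o_P(1)$. Under this coupling, for all encoders and decoders and every $\delta>0$,
\begin{align*}
\Pr\big[\text{decoding of the second source succeeds and }\hJ>u+\delta\big]\to0.
\end{align*}
\end{lemma}

\begin{proof}
Obtain Bob's string for the first source by flipping each bit of his string for the second source independently with probability $(Q_n-Q_n^-)/(1-2Q_n^-)=O(n^{-1/2})$. Then $w-w^-$ has mean $(u+o(1))\sqrt n/h'(Q)$ and variance $O(\sqrt n)$. The first claim follows from~\eqref{eq:weight}. By Lemma~\ref{le:basic}(c), $K\ge K^--n^{1/4}$ with probability tending to one, so $\hJ\le\hJ^-+u+o_P(1)$. Now apply Lemma~\ref{le:basic}(b) to $J^-$.
\end{proof}

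\subsection{Proof of Theorem~\ref{th:main}}

Let $c:=\sqrt{v_0}\,\Phi^{-1}(1-\eps)$, so that $\log|\cM_n|=nh_0+c\sqrt n+o(\sqrt n)$. We prove a more precise statement: the syndrome removes as much uncertainty as its length allows, up to $o(\sqrt n)$.

\begin{theorem}
\label{th:profile}
Let $e_n$ be as in Theorem~\ref{th:main}. For all symmetric sources $P_n$ that have an offset and a variance,
\begin{align*}
\hJ=(\hS-c)_++o_P(1).
\end{align*}
\end{theorem}

\begin{proof}
It suffices to show that every limit pair satisfies $j=(g-c)_+$ almost surely. The inequality $j\ge(g-c)_+$ follows from $J\ge0$ and Lemma~\ref{le:basic}(a).

We first treat binary-binary sources. Fix optimal decoders for $P^Q$. Under $P^Q$, parts (a) and (b) of Lemma~\ref{le:basic} and the continuity of the normal law give $\Pr[\text{success},\ \hS>c]\to0$. The success probability is at least $1-\eps-o(1)$, while $\Pr[\hS\le c]\to1-\eps$. Hence
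\begin{align}
\Pr\Big[\text{failure and }h'(Q)\,\frac{w-nQ}{\sqrt n}\le c\Big]\to0. \label{eq:ball}
\end{align}
By contiguity,~\eqref{eq:ball} holds for the same decoders at every offset.

Let $(j',g')$ be a limit pair for binary-binary sources with any offset, and let $u,\delta>0$. In the coupling of Lemma~\ref{le:shift}, suppose that $\hS<c+u-\delta$. By~\eqref{eq:weight} and~\eqref{eq:ball}, decoding of the second source then succeeds, except on an event of vanishing probability. The lemma gives
\begin{align*}
\Pr\big[\hS<c+u-\delta,\ \hJ>u+\delta\big]\to0.
\end{align*}
This region is open, so it has probability zero for $(j',g')$. A union over rational $u$ and $\delta$ yields
\begin{align}
j'\le(g'-c)_+\quad\text{almost surely.} \label{eq:bsc}
\end{align}

Now let $(j,g)$ be a limit pair for general $P_n$ with offset $\theta$. Apply Prop.~\ref{pr:limit} with any $\kappa>0$ and $\lambda=2\kappa$. Then $\theta'=\theta$, so $G:=g-c$ and $G':=g'-c$ are normal with the same mean $\theta-c$. For a normal variable, the ratio of the exponential moments at $\kappa$ and $-\kappa$ does not depend on the variance:
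\begin{align*}
\frac{\Exp e^{\kappa G}}{\Exp e^{-\kappa G}}=e^{2\kappa(\theta-c)}=\frac{\Exp e^{\kappa G'}}{\Exp e^{-\kappa G'}}.
\end{align*}
By~\eqref{eq:bsc}, $e^{2\kappa j'-\kappa G'}\le e^{\kappa|G'|}\le e^{\kappa G'}+e^{-\kappa G'}$. So the right side of~\eqref{eq:compare} is at most $e^{2\kappa(\theta-c)}+1$, and
\begin{align*}
\Exp e^{2\kappa j-\kappa G}\le\Exp e^{\kappa G}+\Exp e^{-\kappa G}\le\Exp e^{\kappa|G|}+1.
\end{align*}
Write $j=G_++D$, where $D\ge0$. Then $2j-G=|G|+2D$, and the last bound implies
\begin{align*}
\Exp\big[e^{2\kappa D}-1\big]\le\Exp\big[e^{\kappa|G|}\big(e^{2\kappa D}-1\big)\big]\le1.
\end{align*}
The law of $D$ does not depend on $\kappa$. Letting $\kappa\to\infty$ shows that $D=0$ almost surely.
\end{proof}

It remains to choose one hash length for all sources. For an integer $L\ge1$, let
\begin{align*}
p_n(L):=\sup\Big\{\Pr\nolimits_P\big[\hJ>(\hS-c)_++1/L\big]\ \Big|\ P\text{ symmetric},\ |H(P)-h_0|\le L/\sqrt n\Big\}.
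\end{align*}
Every sequence of such sources has a subsequence with an offset and a variance, so $p_n(L)\to0$ by Theorem~\ref{th:profile}. Choose $L_n\to\infty$ so slowly that $p_n(L_n)\to0$ and $L_n\le n^{1/4}$, and put $k_n=\lceil2\sqrt n/L_n\rceil$.

Let $P_n$ be matched at $\eps'$. Then $|H(P_n)-h_0|=O(n^{-1/2})$. Along any subsequence with offset $\theta$ and variance $V$, Eq.~\eqref{eq:matched} gives $c=\theta+\sqrt V\,\Phi^{-1}(1-\eps')$. Hence $\Pr[\hS>c]\to\eps'$. For large $n$, Lemma~\ref{le:basic}(d) with $u=\sqrt n/L_n$ yields
\begin{align*}
\eps\big(e_n^{[k_n]},P_n\big)\le\Pr[\hS>c]+p_n(L_n)+n\,(e/4)^{\sqrt n/L_n}=\eps'+o(1).
\end{align*}
This proves Theorem~\ref{th:main}. \qed

\medskip
For linear encoders, the theorem extends to all memoryless sources with binary $X$. Mask $X$ with an independent uniform bit and give the mask to Bob. Up to a sufficient statistic, this produces the symmetric source with $A=\min_xP(x|Y)$. By linearity, $S$ and $J$ are unchanged, so the last bound applies to the original source too.

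\subsection{Proof of Corollary~\ref{co:gauss}}

We let a few of Bob's own observations play the role of the hash. Since $H(P_n)\to h_0$, the noise levels $\sigma_n$ stay in a compact subset of $(0,\infty)$. By passing to subsequences, we may assume that $P_n$ has an offset and a variance. The variables
\begin{align*}
\ell_i:=\log\frac{P(X_i\oplus1|Y_i)}{P(X_i|Y_i)}
\end{align*}
are i.i.d.\ $\mathcal N(-2/\sigma_n^2,4/\sigma_n^2)$ and independent of $X^n$. Write $\ell(I)=\sum_{i\in I}\ell_i$. For a string $x'$ with syndrome $M$, let $\Delta$ be the set of positions where it differs from $X^n$. We must bound the probability of the event $F$ that some such string has $|\Delta|\ge\eta n$ and $\ell(\Delta)\ge0$.

Fix $\delta>0$, and let the set $R$ contain each position independently with probability $\delta/\sqrt n$. Erasing the observations in $R$ gives symmetric sources with the same variance and with an offset larger by $\delta(\log2-h_0)$. For these sources, Bob's residual uncertainty is
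\begin{align*}
J^\circ=\log\sum_{x':\,e_n(x')=M}e^{\ell(\Delta\setminus R)}.
\end{align*}
By Theorem~\ref{th:profile}, for every fixed $\zeta>0$,
\begin{align}
\Pr[J^\circ>\zeta\sqrt n]\le\eps'+O(\delta)+o(1), \label{eq:erased}
\end{align}
where the term $O(\delta)$ does not depend on $\zeta$.

On $F$, choose a witness $x'$ as a function of $(X^n,Y^n)$. Over the choice of $R$, both $\ell(\Delta\cap R)$ and $\ell(\Delta\setminus R)$ have nonnegative mean. Their variances are at most $\delta n^{-1/2}\sum_i\ell_i^2$, which has expectation $O(\sqrt n)$. By Chebyshev's inequality, except with probability $o(1)$ the witness satisfies
\begin{align}
|\Delta\cap R|\ge\tfrac12\eta\delta\sqrt n,\qquad\ell(\Delta\setminus R)\ge-n^{1/3},\qquad\ell(\Delta\cap R)\ge-n^{1/3}. \label{eq:three}
\end{align}

Now condition on $X^n$, $R$ and $(\ell_i)_{i\notin R}$. This fixes $J^\circ$ and the set of strings with syndrome $M$ that satisfy the first two conditions in~\eqref{eq:three}. There are at most $\exp(J^\circ+n^{1/3})$ such strings. Since $\Exp e^{\ell_i/2}=e^{-1/(2\sigma_n^2)}$, each of them satisfies the third condition with probability at most $\exp\big(\frac12n^{1/3}-\eta\delta\sqrt n/(4\sigma_n^2)\big)$. For sufficiently small $\zeta$, the union bound tends to zero on the event $J^\circ\le\zeta\sqrt n$. With~\eqref{eq:erased}, this gives $\Pr[F]\le\eps'+O(\delta)+o(1)$, and $\delta$ was arbitrary. \qed

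\subsection{Proof of Theorem~\ref{th:only}}

We use a linear form of superposition coding~\cite{cover}. The idea of separating two channels by a subcode that only one of them supports goes back to~\cite{km}.

Let $U$ be the string of parities $U_i=X_{2i-1}\oplus X_{2i}$ for $i\le n/2$. Define
\begin{align*}
r(P):=\tfrac12H(X_1X_2|Y_1Y_2U_1)=H(P)-\tfrac12\Exp h(A_1*A_2),
\end{align*}
where $x*y=x(1-y)+y(1-x)$. By the law of large numbers, $S_U:=-\log P(X^n|Y^n,U)$ satisfies $S_U/n\to r(P)$ in probability.

The function $z\mapsto h(x*h^{-1}(z))$ is convex, and strictly so for $0<x<\frac12$~\cite{wz}. Two applications of Jensen's inequality give
\begin{align*}
\Exp h(A_1*A_2)\ge\Exp h(A_1*Q)>h(Q*Q).
\end{align*}
We can therefore choose $\rho$ with $r(P)<\rho<r(P^Q)<h(Q)$.

Let the syndrome consist of $l_1=\lfloor\rho n/\log2\rfloor$ uniformly random parities of $X^n$ and $l_2$ uniformly random parities of $U$, all chosen independently. Choose $l_2$ so that~\eqref{eq:matched} holds for $P$. At most $e^S$ strings are at least as likely as $X^n$ given $Y^n$, and at most $e^{S_U}$ of them have the same value of $U$. A wrong string has the correct syndrome with probability $2^{-l_1}$ if it has the same value of $U$, and with probability $2^{-l_1-l_2}$ otherwise. The average failure probability on $P$ is thus at most
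\begin{align*}
\Exp\min\{1,e^S2^{-l_1-l_2}\}+\Exp\min\{1,e^{S_U}2^{-l_1}\}=\eps+o(1).
\end{align*}
Fix parities that do at least this well.

On $P^Q$, give $U$ to Bob and condition on any private randomness of Alice. The $l_2$ parities are now redundant, and the rest of the message takes at most $e^{(\rho+\delta)n}$ values. If $\rho+\delta<r(P^Q)$, parts (a) and (b) of Lemma~\ref{le:basic}, applied with side information $(Y^n,U)$, show that the success probability tends to zero. \qed

\section{Codes Away from the Limit}
\label{sec:away}

Practical codes use longer syndromes than~\eqref{eq:limit}. Theorem~\ref{th:main} still applies to any code, whatever its rate, that corrects almost all error patterns up to some weight.

\begin{corollary}
\label{co:anyrate}
Let $e_n$ be encoders with syndromes of any length. Suppose that there are deterministic decoders $d_n$ with $\Pr[\text{failure and }w\le Qn]\to0$ under $P^Q$. Then, for some $k_n=o(\sqrt n)$, all symmetric sources with offset $\theta$ and variance $V$ satisfy
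\begin{align*}
\eps\big(e_n^{[k_n]},P_n\big)\le\Phi\big(\theta/\sqrt V\big)+o(1).
\end{align*}
\end{corollary}

\begin{proof}
Let $f$ be a uniformly random map from $\cM_n$ to a set of size $\lceil e^{nh_0}\rceil$. Given $y$, call $x$ a candidate if $P^Q(x|y)\ge\exp(-nh_0+n^{1/4})$ and $d_n(y,e_n(x))=x$. There are at most $\exp(nh_0-n^{1/4})$ candidates, and their syndromes are distinct. The true string is a candidate with probability $\frac12-o(1)$. In that case, another candidate has the same value of $f\circ e_n$ with probability $o(1)$. For some choice of $f$, the encoder $f\circ e_n$ therefore attains the limit on $P^Q$ at $\eps=\frac12$. Apply Theorem~\ref{th:main} to it, noting that Bob can compute $f(M)$ from $M$.
\end{proof}

For codes in general, the authors of~\cite{tmpe} proposed the approximation
\begin{align}
\log|\cM|\approx\xi_1\,nH+\xi_2\sqrt{nV}\,\Phi^{-1}(1-\eps) \label{eq:fit}
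\end{align}
for small $\eps$. All of their tabulated fits have $\xi_2>\xi_1>1$. Suppose that $\log|\cM_n|=\xi_1nh_0+o(\sqrt n)$, and define $Q_n(t)<\frac12$ by $h(Q_n(t))=h_0-t/\sqrt n$. Solving~\eqref{eq:fit} for $\eps$ on the source $P^{Q_n(t)}$ gives $\eps\approx\Phi(-t/\tau)$, where $\tau=\xi_2\sqrt{v_0}/\xi_1$. We take this behavior as a hypothesis and ask what it implies for other sources.

\begin{theorem}
\label{th:fit}
Let $\tau\ge\sqrt{v_0}$ and $t_0>0$, and let $e_n$ be encoders such that
\begin{align}
\limsup_{n\to\infty}\eps\big(e_n,P^{Q_n(t)}\big)\le\Phi(-t/\tau)\qquad\text{for all }t\ge t_0. \label{eq:hyp}
\end{align}
Let $P_n$ be symmetric sources with offset $-t\le-2t_0$ and variance $V$. Put $\tau_*:=\sqrt{\tau^2-v_0+V}$ and $k_n:=\lceil2\tau_*^2\sqrt n/t\rceil$. Then
\begin{align*}
\limsup_{n\to\infty}\eps\big(e_n^{[k_n]},P_n\big)\le\exp\Big(-\frac{t^2}{2\tau_*^2}\Big).
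\end{align*}

Conversely, there are encoders with $\log|\cM_n|=nh_0+o(n)$ that satisfy~\eqref{eq:hyp} and have the following property. For all such $P_n$, every $u>0$ and every hash length $k\le u\sqrt n$, their failure probability is at least $\Phi(-(t+u)/\tau_*)-o(1)$.
\end{theorem}

\begin{proof}
Let $(j,g)$ be a limit pair for $P_n$. Apply Prop.~\ref{pr:limit} with $\kappa=0$ and $\lambda=t/\tau_*^2$. Since $V-v_0\le\tau_*^2$, we have $\theta'=-t+\frac\lambda2(V-v_0)\le-t/2\le-t_0$. Lemma~\ref{le:shift} and~\eqref{eq:hyp} give $\Pr[j'>u]\le\Phi((\theta'-u)/\tau)$ for all $u>0$. So $j'$ is stochastically dominated by the positive part of an $\mathcal N(\theta',\tau^2)$ variable, and
\begin{align*}
\Exp e^{\lambda j}\le\Exp e^{\lambda j'}\le1+e^{\lambda\theta'+\lambda^2\tau^2/2}=1+e^{-t^2/(2\tau_*^2)}.
\end{align*}
Markov's inequality for $e^{\lambda j}-1$ yields $\Pr[j\ge\lambda^{-1}\log2]\le e^{-t^2/(2\tau_*^2)}$. This holds for every limit pair, so the first claim follows from Lemma~\ref{le:basic}(d) with threshold $\lambda^{-1}\sqrt n\log2$.

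For the converse, Alice discloses her first $\lceil\log_2n\rceil$ bits. Let $\Gamma$ be a function of this prefix, with $|\Gamma|\le\log n$, whose law converges to $\mathcal N(0,\tau^2-v_0)$. She also sends the index of a bin containing $X^n$, where the strings with this prefix are assigned at random to $\lceil\exp(nh_0+\sqrt n\,\Gamma)\rceil$ bins. Bob looks for a unique string with the right prefix and bin that satisfies
\begin{align*}
-\log P^Q(x|Y^n)\le nh_0+\sqrt n\,\Gamma-n^{1/4}.
\end{align*}
For some fixed binning, the probability under $P^Q$ that a wrong string qualifies tends to zero. By contiguity, the same holds at every offset. Since $\Gamma$ is independent of $w$, Eq.~\eqref{eq:weight} now gives~\eqref{eq:hyp}.

Under $P_n$, fix the evaluation point of the hash and regard its value as part of $M$. There are at most $2n$ prefixes. Counting messages as in Lemma~\ref{le:basic}(a) shows that $K\le nh_0+\sqrt n(\Gamma+u)+n^{1/4}$ with probability tending to one. By Lemma~\ref{le:basic}(b), success then requires $\hS-\Gamma\le u+o(1)$, except on an event of vanishing probability. Finally, $\hS$ and $\Gamma$ are independent, so $\hS-\Gamma$ converges to $\mathcal N(-t,\tau_*^2)$.
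\end{proof}

To translate back, take $t=\tau_*\sqrt{2\log(1/\eps)}$. As $\eps\to0$, we have $t\sim\tau_*\Phi^{-1}(1-\eps)$, and the hash of $O(\sqrt n/t)$ bits is negligible compared with $t\sqrt n$. Hence, in the limit $n\to\infty$ followed by $\eps\to0$, a code with constants $\xi_2\ge\xi_1$ on the binary-binary source performs at least as well on the new source as~\eqref{eq:fit} predicts with constants $(\xi_1,\xi_2')$, where
\begin{align}
\big(\xi_2'^{\,2}-\xi_1^2\big)\,V=\big(\xi_2^2-\xi_1^2\big)\,v(Q). \label{eq:rule}
\end{align}
For $\xi_1>1$, padding the encoders of the converse shows that no smaller $\xi_2'$ can be guaranteed. For these encoders, the second constant changes with the source whenever $\xi_2>\xi_1$ and $V\ne v(Q)$, while the excess variance $\tau^2-v(Q)$ stays the same. A split of the variance into a channel part and a code part is familiar from finite-length scaling of iteratively decoded ensembles~\cite{amru}. Equation~\eqref{eq:rule} is a worst-case counterpart for arbitrary codes under optimal decoding.

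\section{Conclusion}

We have shown that the finite key benchmarks for the binary-binary and binary-Gaussian distributions are ordered. A code that meets the first also meets the second after a hash of $o(\sqrt n)$ bits is appended, and it does so for every other symmetric binary source as well. A code that meets the second can miss the first by a linear number of bits. Under optimal decoding, performance on bit flips alone therefore certifies second-order optimality for the whole class.

Several questions remain. Our proof gives no explicit rate for $k_n/\sqrt n$, and we do not know whether optimality up to $O(\log n)$, the precision of~\eqref{eq:limit}, transfers in the same way. We removed the hash only for Gaussian noise and linear minimum distance. Finally, the results concern what the syndrome allows Bob to recover. They do not turn an efficient decoder for bit flips into an efficient decoder for another source.

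\end{document}
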